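\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\W}{\mathcal{W}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\In}{\mathrm{in}}
\newcommand{\Out}{\mathrm{out}}
\allowdisplaybreaks

\begin{document}

\title{Service Chain Composition under Churn and Failures: The Cost of Staying at Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a user joins a network function virtualization (NFV) system or a virtual machine (VM) fails, other users may want to migrate, and their moves provoke further moves. We determine the amortized size of these cascades. Consider at most $N$ users of unit rate, identical VMs, integer latencies, and chains of at most $F$ VMs, with $F$ fixed. Keeping an exact Nash equilibrium takes $\Theta(N^{1/3})$ migrations per arrival or departure if $F=1$, and $\Theta(\sqrt N)$ if $F\ge2$. Selfish moves in any order attain these bounds, and no scheme beats them, even with knowledge of the future. The upper bounds extend to failures and repairs, weighted by the traffic involved. Next, let $F\ge2$ and let users move only to divide their cost by more than $\theta$. We find a sharp transition at $\theta_F=F^F/(F-1)^{F-1}$. Above it, migration per unit of admitted or displaced traffic is logarithmic in the range of a user's costs, even with unequal rates, unequal VM speeds and dependent VM failures. Below it, with unequal VM speeds, improvement paths can be exponentially long. If idle links may also fail and recover, every scheme then needs $\Omega(N)$ migrations per admitted user.
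\end{abstract}

\begin{IEEEkeywords}
NFV, service chain composition, congestion game, failures, adaptivity, amortized recourse.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} NFV system serves a user by steering its traffic through an ordered chain of virtual network functions (VNFs), each available on several VMs. Bian \textit{et al.} \cite{bian} modeled the choice of VMs as a weighted potential game with user and VM failures. One of their goals was \textit{adaptivity}. Their simulations add a user or switch off a VM, and the system settles again quickly. They give no bound on this process.

The difficulty is that a disturbance spreads. Suppose that a newcomer crowds a firewall, and an earlier user leaves for another firewall and the load balancer next to it. One move has now raised two loads. Each increase can drive out a further user, and the vacated load balancer can attract a third. Every such migration requires rerouting and a transfer of state, and an operator cannot forbid it without leaving some user dissatisfied. We therefore ask how much migration it takes to keep the system at equilibrium. Table~\ref{tab} lists our answers, which are all amortized over the sequence of events.

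\begin{table*}[!t]
\centering
\caption{Migrations per unit of disturbance (unit rates, linear congestion, fixed $F$)}
\label{tab}
\begin{tabular}{|l|l|l|l|}
\hline
Requirement & Setting & Bound & Theorem\\
\hline
Additive tolerance $1\le\eps\le c_0N$ & Identical VMs, $F=1$ & $\Theta((N/\eps)^{1/3})$ & \ref{th:up}, \ref{th:low}\\
Additive tolerance $1\le\eps\le c_0N$ & Identical VMs, $F\ge2$ & $\Theta((N/\eps)^{1/2})$ & \ref{th:up}, \ref{th:low}\\
Fixed relative tolerance $\theta$ & Identical VMs, large $F$ & $\Omega(N^{1/2-o_F(1)})$ & \ref{th:mod}\\
Relative tolerance $\theta<\theta_F$ & Unequal VMs, $F\ge2$, repairs not charged & $\Omega(N)$ & \ref{th:sharp}\\
Relative tolerance $\theta>\theta_F$ & Any VMs, $F\ge2$, repairs not charged, cost range $\Lambda$ & $O(\log\Lambda)$ & \ref{th:log}\\
\hline
\end{tabular}
\end{table*}

\textbf{Scheme Design and Performance Analysis:}
In the game of \cite{bian} with unit rates and integer latencies, selfish moves in any order restore an exact Nash equilibrium (NE) with $O(F\sqrt N)$ migrations per arrival or departure, and $O(N^{1/3})$ if $F=1$. The bounds depend on neither the number of VMs nor the size of the latencies. The usual potential argument gives a bound linear in $N$. We also cover unequal rates, additive tolerances, failures and repairs.

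\textbf{Matching Lower Bounds:}
Both exponents are optimal among all schemes, including centralized offline ones. The proof uses only arrivals and departures. For long chains, a constant relative tolerance leaves the exponent close to $1/2$.

\textbf{A Sharp Tolerance Threshold:}
For $F\ge2$, migration becomes logarithmic in the cost range once the relative tolerance exceeds
\begin{equation}\label{eq:theta}
\theta_F\triangleq\frac{F^F}{(F-1)^{F-1}}<eF .
\end{equation}
The game need not have a potential, so this result covers non-uniform and dependent VM failures, which \cite{bian} does not analyze. The constant is exact. For congestion games with unit rates, linear delays and at most $F$ resources per strategy, it separates polynomial from exponential length of approximate improvement paths.

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:add} and~\ref{sec:mult} treat additive and relative tolerance, and Section~\ref{sec:con} concludes. Proofs are in the appendices.

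\section{Related Works}\label{sec:rel}

\subsection{Optimization Based Approaches}
Routing and load balancing with few reassignments have a long history \cite{aapw,gks}, and we borrow the term \textit{migration factor} from \cite{sss}. These works keep a global objective near its optimum, which does not make each user content. The closest dynamic result we know is by Kopelowitz \textit{et al.} \cite{kkps}. They maintain a locally balanced orientation of a graph, which is an NE for $F=1$ with two choices per user and no latencies. Their bound holds for each update and is proportional to the largest load. Englert \textit{et al.} \cite{efo} study the response of a nonatomic equilibrium to a single change.

\subsection{Game Theory Based Approaches}
Service chain games originate with D'Oro \textit{et al.} \cite{doro}, and the quadratic potential for weighted users with Fotakis \textit{et al.} \cite{fks}. For static congestion games, best responses converge quickly on matroids \cite{arv}. Approximate improvements converge quickly in symmetric games with bounded jumps \cite{cs}, but not in general games \cite{sv}. Exponentially long sequences occur even with linear delays \cite{aaems}. Caragiannis \textit{et al.} \cite{cfgs} reach a $(2+\eps)$-approximate NE of a linear game in polynomial time by scheduling the moves carefully. In our upper bounds the order of moves is arbitrary and the game keeps changing.

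Two of our tools have precedents. The fluid relaxation and its dual prices go back to Beckmann \textit{et al.} \cite{bmw}. Multiplicative accounting of costs was used for single-link strategies by Gairing \textit{et al.} \cite{gmt}.

\subsection{Learning Based Approaches}
The randomized schemes of \cite{bian} have an exponential mixing time bound for a fixed game. Lykouris \textit{et al.} \cite{lst} show that learning users achieve good average welfare in a changing population. Neither work bounds the migration needed to hold a pure equilibrium.

\section{Problem Formulation}\label{sec:model}

\subsection{System Model}
\textbf{Users and Chains:}
Each VM runs one VNF type. At most $N$ users are present at a time. User $i$ has a rate $\lambda_i\in(0,1]$ and requests $F_i\le F$ distinct types in a given order. A \textit{chain} $w$ is a path from its ingress router through one VM of each of these types to its egress router. Its latency $b_i(w)\ge0$ is the sum of its link latencies. Links may be absent, which amounts to a prohibitive latency. The set $\W_i$ of working chains of a present user is assumed nonempty.

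\textbf{Events:}
The system starts empty. An event is the arrival or departure of a user, or the failure or repair of a VM or link. A failure \textit{displaces} the users whose current chains it breaks.

\subsection{User Costs}
Given a profile $\mathbf w=(w_i)_i$, let $L_v$ be the total rate on VM $v$. For a vector $p$ indexed by VMs, write $p(w)=\sum_{v\in w}p_v$. The cost of user $i$ and the potential are
\begin{align}
c_i&=b_i(w_i)+L(w_i),\label{eq:cost}\\
\Psi&=\sum_i\lambda_ib_i(w_i)+\tfrac12\|L\|^2 .\label{eq:pot}
\end{align}
If $\lambda_i$ is read as the nominal rate times the survival probability, the expected cost in \cite{bian} is an increasing affine function of $c_i$, and the potential there is $2\Psi$. Removing user $i$ lowers $\Psi$ by $\lambda_ic_i-\lambda_i^2F_i/2$. Hence a move that lowers $c_i$ by $x$ lowers $\Psi$ by $\lambda_ix$.

A \textit{fluid profile} lets each user split its traffic over $\W_i$. Loads and latencies extend linearly, so $\Psi$ extends to a convex function. Let $\Psi^*$ be its minimum and $L^*$ the load vector of a minimizer.

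\subsection{Game-Theoretic Formulation}
A profile is \textit{$\eps$-stable} if no user can lower its cost by $\eps$ or more. With unit rates and integer latencies, the $1$-stable profiles are exactly the NEs. For $\theta\ge1$, a profile is a \textit{$\theta$-NE} if no user can divide its cost by more than $\theta$. A scheme must produce a profile of the required kind after every event.

Each change of chain by user $i$ counts as $\lambda_i$ units of \textit{migrated traffic}. The \textit{size} of an event is
\begin{itemize}
\item for an arrival or departure, the user's rate;
\item for a failure, the total displaced rate;
\item for a repair, the least traffic that a fluid minimizer of the new game sends through the repaired component.
\end{itemize}
The \textit{migration factor} on a sequence of events is the total migrated traffic divided by the total size.

\section{Scheme Design}\label{sec:add}

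\subsection{Problem Transformation}
One arrival can raise $\Psi$ by about $FN$, but most of this increase can never be released by later moves. We therefore track the gap $\Gamma\triangleq\Psi-\Psi^*$. Given prices $p$ on the VMs, define
\begin{align}
r_i(p)&\triangleq b_i(w_i)+p(w_i)-\min_{w\in\W_i}\{b_i(w)+p(w)\},\nonumber\\
\Gamma_p&\triangleq\tfrac12\|L-p\|^2+\sum_i\lambda_ir_i(p).\label{eq:gap}
\end{align}
Put $\delta=F+\eps$ and
\begin{equation}
\Delta\triangleq\begin{cases}(6N\delta^2)^{1/3},&F=1,\\ (2FN\delta)^{1/2},&F\ge2.\end{cases}
\end{equation}

\begin{lemma}\label{lem:gap}
\textit{Every profile satisfies $\Gamma=\Gamma_{L^*}=\min_p\Gamma_p$. In an $\eps$-stable profile, $\Gamma\le N\delta$, and $|L(w)-L^*(w)|\le\Delta$ for every set $w$ of at most $F$ VMs.}
\end{lemma}

Appendix-A contains the proof. In particular, a stable profile has a potential within $N\delta$ of the optimum.

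\subsection{Scheme Design}
Algorithm~\ref{alg} is the Additive Threshold Service Chain Composition Algorithm (AT-SCCA). It has three primitives.
\begin{itemize}
\item \textit{Settle:} while some user can lower its cost by at least $\eps$, let any such user make any such move.
\item \textit{Admit $i$:} put $i$ on a best response, then settle.
\item \textit{Remove $i$:} delete $i$, then settle.
\end{itemize}
To \textit{readmit} a user is to remove it and then admit it with its updated set of chains. We count this as one migration. Only repairs call for a central computation.

\begin{algorithm}[!t]
\caption{AT-SCCA, response to one event}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Arrival or departure:} admit or remove the user.
\STATE \textbf{Failure:} delete the broken chains, except that each displaced user keeps its current chain as its only, nominal, option. Readmit these users one at a time.
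\STATE \textbf{Repair of size $\ell$:} take a fluid minimizer $y$ attaining $\ell$. Put each user in a set $S$ independently, with probability equal to the share of its traffic that $y$ sends over restored chains. Let $y^S$ be $y$ conditioned on restored chains for users in $S$, and on old chains for the rest.
\STATE Resample until $\sum_{i\in S}\lambda_i\le4\ell$ and $\Psi(y^S)\le\Psi(y)+4F\ell$.
\STATE Readmit the users of $S$ one at a time. Then open the restored chains to everyone and settle.
\end{algorithmic}
\end{algorithm}

\subsection{Performance Analysis}
\begin{theorem}\label{th:up}
\textit{For the costs (\ref{eq:cost}) and any $\eps>0$, AT-SCCA keeps the profile $\eps$-stable. On every sequence of events its migration factor is at most $4+8(\Delta+F)/\eps$. For fixed $F$ and $1\le\eps\le N$, this is $O((N/\eps)^{1/3})$ if $F=1$ and $O((N/\eps)^{1/2})$ if $F\ge2$.}
\end{theorem}

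We prove this in Appendix-B. For a static game with unit rates and integer latencies, it shows that admitting the users one at a time reaches an exact NE in $O(FN^{3/2})$ moves, or $O(N^{4/3})$ if $F=1$.

\begin{theorem}\label{th:low}
\textit{There is a constant $c_0>0$ such that the following holds for $1\le\eps\le c_0N$. On some arbitrarily long sequences of arrivals and departures, with costs (\ref{eq:cost}), unit rates and integer latencies, every scheme that keeps the profile $\eps$-stable has migration factor $\Omega((N/\eps)^{1/3})$ if $F=1$ and $\Omega((N/\eps)^{1/2})$ if $F\ge2$. This includes schemes that know the sequence in advance.}
\end{theorem}

The constructions are in Appendix-C. With one VNF, displaced traffic is merely passed along. With two, it can double at each step, and this accounts for the change of exponent.

\section{Scheme Design with Relative Tolerance}\label{sec:mult}

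\subsection{Moderate Tolerance}
One may hope to stop cascades by asking only for a $\theta$-NE. For long chains a constant $\theta$ gains little.

\begin{theorem}\label{th:mod}
\textit{Fix $\theta\ge1$ and $F$ with $Q\triangleq F(F-1)>R\triangleq\lceil3\theta F\rceil$. On some sequences of arrivals and departures, with costs (\ref{eq:cost}), unit rates and zero latencies, every scheme that keeps a $\theta$-NE has migration factor $\Omega(N^{1-\ln R/\ln Q})$.}
\end{theorem}

See Appendix-D for the proof. The exponent tends to $1/2$ as $F\to\infty$ with $\theta$ fixed.

\subsection{Variant of AT-SCCA}
The relative threshold variant, RT-SCCA, puts a new or displaced user on any working chain. Otherwise a user moves only if this divides its cost by more than $\theta$. Such moves are made one at a time, in any order, until none remains. Repairs need no special treatment.

We analyze it for a wider class of costs. Costs have \textit{elasticity at most $d$} if the cost of user $i$ on chain $w$ is a positive nondecreasing function $c_{i,w}$ of the loads on $w$, and
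\begin{equation}\label{eq:el}
c_{i,w}(tL)\le t^d\,c_{i,w}(L)\qquad\text{for all }t\ge1 .
\end{equation}
Polynomial delays of degree $d$ with nonnegative coefficients qualify. So does, with $d=1$, the cost
\begin{equation*}
(1-s_{i,w})\,\Omega_i+s_{i,w}\Big(b_i(w)+\sum_{v\in w}a_vL_v\Big).
\end{equation*}
Here $\Omega_i$ is a failure penalty, $a_v$ is the \textit{slope} (inverse speed) of VM $v$, and $s_{i,w}$ is the probability that the user and its chain survive. The joint law of VM failures is arbitrary.

A \textit{session} of a user begins when it arrives or is displaced, and ends when it leaves or is next displaced. Let $T$ be the sum of the rates over all sessions. It is at most the total size of the events, and repairs add nothing to it. The \textit{cost range} $\Lambda\ge2$ is an upper bound on the ratio between a user's cost at the start of a session and the least cost it could have alone on any chain ever open to it. For (\ref{eq:cost}) with unit rates and chain latencies at most $b$, one can take $\Lambda=N+b+1$.

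\begin{theorem}\label{th:log}
\textit{Let $F\ge2$, let costs have elasticity at most $d$, and let $\theta>\theta_F^d$. In any history in which each move within a session divides the mover's cost by more than $\theta$, the traffic migrated by these moves is at most}
\begin{equation}\label{eq:log}
T\cdot\frac{\ln(\theta_F^d\Lambda)}{\ln(\theta/\theta_F^d)} .
\end{equation}
\end{theorem}

Appendix-E gives the proof. Its idea is that a user can keep gaining only if its cost keeps rising between moves. Each rise must be caused by traffic joining one of its VMs, and a move joins at most $F$ VMs.

For fixed $F,d,\theta$, RT-SCCA thus has migration factor $O(\log\Lambda)$. In a static game with unit rates, call a sequence of such moves a \textit{$\theta$-improvement path}. By (\ref{eq:log}), every such path from every initial profile has length $O(N\log\Lambda)$.

\subsection{Sharpness of the Threshold}
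\begin{theorem}\label{th:sharp}
\textit{Fix $F\ge2$, $d\ge1$ and $1\le\theta<\theta_F^d$. Consider unit rates and costs $\sum_{v\in w}(a_vL_v)^d$. Each statement below holds for infinitely many $N$.
\begin{enumerate}
\item Some static game with $\Lambda=O(1)$ has a $\theta$-improvement path of length $2^{\Omega(N)}$.
\item Some static game with all $a_v=1$ has a $\theta$-improvement path of length $N^{1+\Omega(1)}$.
\item On some sequence of arrivals, departures, link repairs and failures of idle links, with $\Lambda=O(1)$, every scheme that keeps a $\theta$-NE makes $\Omega(NT)$ migrations. If $\theta<F^d$, arrivals and departures suffice.
\end{enumerate}}
\end{theorem}

The proof occupies Appendix-F.

\subsection{Discussion}
The paths in parts 1 and 2 consist of improving moves that need not be best responses. Part 3 applies to every scheme, but between $F^d$ and $\theta_F^d$ it uses link repairs, which $T$ does not count. Under this accounting the logarithm in (\ref{eq:log}) is necessary too, since successive repairs can offer one user chains that are each $2\theta$ times cheaper than the last.

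\section{Conclusion}\label{sec:con}
With identical VMs, unit rates, integer latencies and fixed $F$, an exact equilibrium costs $\Theta(\sqrt N)$ amortized migrations per arrival or departure, or $\Theta(N^{1/3})$ for a single VNF. Selfish moves already achieve this. For $F\ge2$ and linear congestion, a relative tolerance above $F^F/(F-1)^{F-1}$ makes migration logarithmic, and no smaller constant does so in the generality of Theorem~\ref{th:log}. We leave open the exact exponent for identical VMs below the threshold, and the exact threshold for the best scheme when only users come and go.

\section*{Appendices}
\setcounter{subsection}{0}

\subsection{Proof of Lemma \ref{lem:gap}}
Since $\sum_i\lambda_ip(w_i)=\langle L,p\rangle$, expanding (\ref{eq:gap}) gives $\Gamma_p=\Psi-g(p)$, where
\[
g(p)=\sum_i\lambda_i\min_{w\in\W_i}\{b_i(w)+p(w)\}-\tfrac12\|p\|^2 .
\]
The same identity holds for fluid profiles, with $r_i$ averaged over the chains of user $i$. As $\Gamma_p\ge0$, we get $g(p)\le\Psi^*$. By first-order optimality, a fluid minimizer $y^*$ uses only chains that minimize $b_i+L^*$. So $\Gamma_{L^*}$ vanishes at $y^*$, and $g(L^*)=\Psi^*$. This proves the first claim.

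Let the profile be $\eps$-stable. After a switch to $w$, user $i$ would pay at most $b_i(w)+L(w)+F$. Hence $r_i(L)\le\delta$ and $\Gamma\le\Gamma_L\le N\delta$. With $D=L-L^*$, it follows that
\begin{equation}\label{eq:l2}
\|D\|^2\le2\Gamma_{L^*}\le2N\delta .
\end{equation}
For $F\ge2$, the Cauchy--Schwarz inequality gives $|D(w)|\le\Delta$.

Now let $F=1$. Suppose that user $i$ is on VM $u$ and sends traffic to VM $u'$ in $y^*$. Then
\begin{align*}
b_i(u)+L_u&\le b_i(u')+L_{u'}+\delta,\\
b_i(u')+L^*_{u'}&\le b_i(u)+L^*_u ,
\end{align*}
so $D_u\le D_{u'}+\delta$. Sort the entries as $D_{(1)}\ge D_{(2)}\ge\cdots$. If $D_{(j)}>0$, the first $j$ VMs carry more load than in $y^*$. Some user on them therefore uses a later VM in $y^*$, and $D_{(j+1)}\ge D_{(j)}-\delta$. If $h=D_{(1)}>0$, we obtain
\[
\|D\|^2\ge\sum_{j\ge0}(h-j\delta)_+^2\ge\frac{h^3}{3\delta},
\]
and (\ref{eq:l2}) yields $h\le\Delta$. Likewise, a set of VMs with negative entries receives, in $y^*$, traffic from a user located outside it. The same argument from the other end gives $\min_vD_v\ge-\Delta$. \hfill\IEEEQED

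\subsection{Proof of Theorem \ref{th:up}}
The gap starts at zero and is never negative. A settling move by user $i$ lowers it by at least $\lambda_i\eps$. So settling terminates, and it suffices to bound the increases of $\Gamma$. Throughout, $\Gamma$ refers to the sets of chains currently offered by the algorithm.

\textit{Admission and removal.} Each starts from a stable profile. Let $p=L^*$ and $D=L-p$ be taken just before the step. Then $\Gamma=\Gamma_p$ before it and $\Gamma\le\Gamma_p$ after it, so we bound the change of $\Gamma_p$.

Removing user $i$ deletes a nonnegative regret. It changes the quadratic term by $-\lambda_iD(w_i)+\lambda_i^2F_i/2$.

An admitted user takes a chain $w$ that minimizes $b_i+L$. Let $w'$ minimize $b_i+p$. The change of $\Gamma_p$ is
\begin{multline*}
\lambda_i\big[b_i(w)+L(w)-b_i(w')-p(w')\big]+\lambda_i^2F_i/2\\
\le\lambda_iD(w')+\lambda_i^2F_i/2 .
\end{multline*}
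By Lemma~\ref{lem:gap}, either step adds at most $\lambda_i(\Delta+F/2)$ to $\Gamma$. A readmission adds at most $\lambda_i(2\Delta+F)$.

\textit{Failure.} Shrinking the sets $\W_i$ while retaining all current chains preserves stability and increases no regret. The rest of the step consists of readmissions, whose total rate is the size of the event.

\textit{Repair.} If $\ell=0$, then $S=\emptyset$ is accepted. Otherwise let $x_i=\Pr(i\in S)$, so that $\sum_i\lambda_ix_i=\ell$. We have $\mathbb E\,y^S=y$. The two conditional load vectors of user $i$ are nonnegative, with squared norms at most $\lambda_i^2F$. Their squared distance is thus at most $2\lambda_i^2F$. By independence,
\[
\mathbb E\,\Psi(y^S)-\Psi(y)\le\sum_i\lambda_i^2Fx_i(1-x_i)\le F\ell .
\]
Also $\Psi(y^S)\ge\Psi(y)$. By Markov's inequality, each sample is accepted with probability at least $1/2$.

The readmissions add at most $4\ell(2\Delta+F)$ to $\Gamma$. After them $y^S$ is a feasible fluid profile. Opening the remaining chains therefore lowers $\Psi^*$ by at most $4F\ell$.

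In all cases, an event of size $\ell$ adds at most $8\ell(\Delta+F)$ to $\Gamma$ and readmits a rate of at most $4\ell$. Summing over the events proves the theorem. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:low}}
It suffices to treat $F\in\{1,2\}$. Let $\mu=\lceil8\delta\rceil$. We use $n$ permanent users, each with two chains $A$ and $B$, and $k\le n$ temporary users with one chain. Game 0 has only the permanent users, and $L^0$ is its load when all take $A$. Game 1 has all users, and $L^1$ is its load when the permanent ones take $B$. With $h=L^1-L^0$, we shall arrange that
\begin{equation}\label{eq:swing}
h(A)-h(B)\ge2\mu\quad\text{for every permanent user.}
\end{equation}

Give each user private routers. Choose integer ingress latencies so that $A$ is cheaper than $B$ by exactly $\mu$ at prices $L^0$. By (\ref{eq:swing}), $B$ is cheaper by at least $\mu$ at prices $L^1$. Each of the two profiles has $\Gamma_L=0$, so it is a fluid minimizer of its game.

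By Lemma~\ref{lem:gap}, a stable profile of either game has $\sum_ir_i(L^*)\le2n\delta$. Hence at most $2n\delta/\mu\le n/4$ users differ from that minimizer. Any stable profiles of the two games thus differ in at least $n/2$ permanent users. Passing from one game to the other takes $k$ events. Alternating many times gives a migration factor of at least $n/(4k)$.

\textit{Case $F=1$.} Take VMs $u_0,\dots,u_H$ with $H\ge4$, and put $h_j=2\mu(H-j)$. For $j<H$ there are $n_j=\sum_{l>j}h_l$ users with $A=u_j$ and $B=u_{j+1}$. The $k=\sum_lh_l$ temporary users use $u_0$. Then $h_{u_j}=h_j$, which gives (\ref{eq:swing}). Moreover $k=\mu H(H+1)$ and $n=\mu(H^3-H)/3$. Hence $n/k=(H-1)/3=\Theta((n/\eps)^{1/3})$.

\textit{Case $F=2$.} Let $H\ge2$. For $0\le j<H$, take a VM $u_j$ of the first type and a VM $u_j'$ of the second. Put $\nu=2\mu+3$ and
\begin{gather*}
h_j=\nu(2^{H-j}-1),\qquad k=2\nu2^H,\\
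n_0=k-h_0,\qquad n_j=2n_{j-1}-h_j .
\end{gather*}
Then $n_j=2^j(k-\sum_{l\le j}2^{-l}h_l)$ lies between $2^jk/3$ and $2^jk$.

To each of $u_j$ and $u'_j$ attach $n_j$ users. Chain $A$ of such a user consists of that VM and a private VM of the other type. Chain $B$ is $(u_{j+1},u'_{j+1})$, or two more private VMs if $j=H-1$. The temporary users take $(u_0,u_0')$. We include only the links of these chains. No link joins a VM of a user's chain $A$ to one of its chain $B$, so no further chain arises.

The vector $h$ equals $h_j$ on $u_j$ and $u_j'$. It is $-1$ on the private VMs of chains $A$ and $+1$ on those of chains $B$. So $h(A)-h(B)$ equals $h_j-1-2h_{j+1}=\nu-1$ for $j<H-1$, and $\nu-3$ for $j=H-1$. This gives (\ref{eq:swing}). Finally $n=2\sum_jn_j=\Theta(\nu4^H)$ and $n\ge k$, so $n/k=\Theta(2^H)=\Theta((n/\eps)^{1/2})$.

In both cases take the largest $H$ with $2n\le N$. It exists if $c_0$ is small, and then $n=\Theta(N)$. \hfill\IEEEQED

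\subsection{Proof of Theorem \ref{th:mod}}
Arrange groups of users in a tree of depth $H$. A group at depth $j$ has $g_j=R^{H-j}$ users and owns $F-1$ VNF types. Each type has two VMs, called side 0 and side 1. For $j<H$, each type owned at depth $j$ is the \textit{input} of $F$ child groups. So there are $Q^j$ groups at depth $j$.

A user requests its group's input, if any, and then the types that its group owns. Links join equal sides only, so a chain is a choice of side. All root users are restricted by their routers to one common side.

Suppose that the whole parent of a group at depth $j$ is on side $s$. A member of the group pays more than $g_{j-1}\ge3\theta Fg_j$ on side $s$. On the other side its input has load at most $Fg_j$. Each of its other VMs there has load at most $g_j+Fg_j/R\le2g_j$, so it would pay at most $3Fg_j$. By induction, in a $\theta$-NE every group is opposite to its parent.

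Replacing the root users by users of the other side takes $2R^H$ events and moves all $Q^H$ leaf users. This can be repeated indefinitely. Since $Q>R$, the number of users is $\Theta(Q^H)$, and the migration factor is $\Omega((Q/R)^H)=\Omega(N^{1-\ln R/\ln Q})$. \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:log}}
We start with one VM that is empty at the beginning and at the end, and that users enter and leave one at a time. A \textit{visit} $j$ has a rate $\lambda_j$. Let $L^\In_j$ be the load just after its entry and $L^\Out_j$ the load just before its exit.

\begin{lemma}\label{lem:vm}
\textit{Let $J$ be any set of visits with $L_j^\Out\ge L_j^\In$. Then}
\[
\sum_{j\in J}\lambda_j\ln\frac{L_j^\Out}{L_j^\In}\le\ln F\sum_{j\in J}\lambda_j+\ln\frac F{F-1}\sum_{j\notin J}\lambda_j .
\]
\end{lemma}

\begin{IEEEproof}
Write the current load as $L=x+y$, where $x$ comes from visits in $J$. Set $G(0,0)=0$ and otherwise
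\[
G(x,y)=\begin{cases}x\ln L+y\ln(L/y)-x,&Fx\le L,\\ x\ln(Fx)+y\ln\frac F{F-1}-x,&Fx\ge L.\end{cases}
\]
This function is continuous. Its partial derivatives are $(\ln L,\ln(L/y))$ in the first region and $(\ln(Fx),\ln\frac F{F-1})$ in the second. In both,
\[
\ln L\le G_x\le\ln L+\ln F,\qquad0\le G_y\le\ln\tfrac F{F-1}.
\]
So the entry and exit of a visit $j\notin J$ together add at most $\lambda_j\ln\frac F{F-1}$ to $G$. For $j\in J$ they add at most
\[
\lambda_j\ln F-\int_0^{\lambda_j}\ln\frac{L_j^\Out-u}{L_j^\In-u}\,du\le\lambda_j\ln F-\lambda_j\ln\frac{L_j^\Out}{L_j^\In},
\]
where we used $L_j^\Out\ge L_j^\In$. The changes of $G$ sum to zero.
\end{IEEEproof}

Now take a finite history. Treat each change of chain as an exit from the whole old chain followed by an entry to the whole new one. Order simultaneous displacements arbitrarily. At the end, remove the remaining users one at a time.

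A \textit{stay} is the period from a user's entry to a chain until its exit. It consists of at most $F$ visits. Let $c^\In$ and $c^\Out$ be the user's costs at its two ends, and let $\rho$ be the largest ratio $L^\Out/L^\In$ among its visits. If $\rho\le1$, then $c^\Out\le c^\In$. If $\rho>1$, then $c^\Out\le\rho^dc^\In$ by monotonicity and (\ref{eq:el}), and we put one visit attaining $\rho$ into $J$.

Sum Lemma~\ref{lem:vm} over all VMs. A stay of rate $\lambda$ has at most one visit in $J$, and $F\ge F/(F-1)$. So it contributes at most
\[
\lambda\Big(\ln F+(F-1)\ln\frac F{F-1}\Big)=\lambda\ln\theta_F
\]
to the right side. Therefore
\begin{equation}\label{eq:stays}
\sum_{\text{stays}}\lambda\ln\frac{c^\Out}{c^\In}\le\ln\theta_F^d\sum_{\text{stays}}\lambda .
\end{equation}

A session with $m$ moves has $m+1$ stays. At each move, the old $c^\Out$ exceeds $\theta$ times the new $c^\In$. The last $c^\Out$ is at least the first $c^\In$ divided by $\Lambda$. Thus the sum of $\ln(c^\Out/c^\In)$ over the session is at least $m\ln\theta-\ln\Lambda$. If $X$ is the traffic migrated within sessions, (\ref{eq:stays}) gives
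\[
X\ln\theta-T\ln\Lambda\le(X+T)\ln\theta_F^d ,
\]
which is (\ref{eq:log}). \hfill\IEEEQED

\subsection{Proof of Theorem \ref{th:sharp}}
Put $\vartheta=\theta^{1/d}<\theta_F$. We first build a team of $n$ users that fewer than $(F-1)n$ outside visits can set in motion.

\begin{lemma}\label{lem:team}
\textit{There are an integer $n$, a finite set $\B$ of VMs (a bank) with positive rational slopes $a_v$, integer quotas $k_v$ with $k\triangleq\sum_vk_v<(F-1)n$, and seatings $\sigma_0,\sigma_1,\ldots:\{1,\dots,n\}\to\B$ with the following property. Suppose that $n$ users are seated by $\sigma_s$ in one copy of $\B$, where each VM $v$ also carries at least $k_v$ other users, and that a second copy is empty. Then they can move one at a time to the seats $\sigma_{s+1}$ in the second copy so that, just before each move from $v$ to $v'$,}
\begin{equation}\label{eq:move}
a_v(L_v-1)>\vartheta\,a_{v'}(L_{v'}+1).
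\end{equation}
\end{lemma}

\begin{IEEEproof}
For $m\ge2$, put $K=(F-1)m-1$ and $\rho_j=(K+m-j)/j$ for $1\le j\le m$. Their geometric mean is $\bar\rho=\binom{Fm-2}{m}^{1/m}$, which tends to $\theta_F$ by Stirling's formula. Fix $m$ with $\bar\rho>\vartheta$, and a rational $q$ with $1<q<\bar\rho/\vartheta$. Let
\[
e_j=\Big\lfloor\sum_{l\le j}\log_q(\rho_l/\bar\rho)\Big\rfloor,\qquad E=\max_j|e_j| .
\]
As $e_0=e_m=0$, we may read the index modulo $m$. Also
\begin{equation}\label{eq:step}
q^{e_j-e_{j-1}}<q\rho_j/\bar\rho<\rho_j/\vartheta .
\end{equation}

The users are the pairs $(z,c)$ with $1\le z\le Z$ and class $c\in\mathbb Z_m$, so $n=mZ$. Let $\B=\{1-E,\dots,Z+E\}$, $a_v=q^v$ and $\sigma_s(z,c)=z+e_{c+s}$. Each VM seats at most one user of each class, and exactly one if $E<v\le Z-E$. Give these inner VMs the quota $K$, and the other $4E$ VMs the quota $K+m$. For large $Z$,
\[
k=K(Z+2E)+4Em<(K+1)Z=(F-1)n .
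\]
For $j=1,\dots,m$ in turn, move the class with $c+s+1\equiv j$. A mover leaves at least $K+m-j$ users behind on VM $z+e_{j-1}$. It brings the load of its new VM $z+e_j$ to at most $j$. Now (\ref{eq:step}) gives (\ref{eq:move}).
\end{IEEEproof}

All our games have users at levels $0,\dots,H$ and VMs up to level $H+1$. A level contains a constant number of teams, each with its own banks. A user of level $h$ occupies a \textit{seat} at level $h$ and $F-1$ \textit{targets} at level $h+1$. The slopes at level $h$ are multiplied by $\eta^h$.

Loads are bounded by a constant, and (\ref{eq:move}) takes only finitely many forms. So we can fix a small rational $\eta>0$, independent of $H$, such that the slack in (\ref{eq:move}) outweighs the largest possible cost of the targets. Then a move whose seats satisfy (\ref{eq:move}) divides the mover's cost by more than $\theta$. Each user's possible costs lie within a constant ratio, so $\Lambda=O(1)$.

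\textit{Part 1.} Since $k<(F-1)n$, there is a multiple $P\ge2$ of $F-1$ with
\begin{equation}\label{eq:P}
Pk\le(F-1)(P-1)n .
\end{equation}
Each level $h\ge1$ has $P$ teams, arranged in $F-1$ columns of equal length. Each team has $Pn+2$ numbered banks. At level $H+1$ only the banks are present. The VMs of one column form one VNF type. A user requests the type of its own column and the $F-1$ types of the next level. All links exist.

At rest, the teams of a level sit in banks with a common number. Initially they are seated by $\sigma_0$. The targets of a user always have a common row, bank number and position in $\B$. In a \textit{stage} of a level, its teams move one after another, in a fixed order, as in Lemma~\ref{lem:team}. They go to an unused bank number. One exists because the $Pn$ users of the previous level occupy at most $Pn$ numbers.

Level 0 has $Pn$ users. Each has a private type with $2P+1$ seats, and each seat carries one extra user who never moves. The slopes of successive seats fall by an integer factor larger than $2\vartheta$. So level 0 can perform $2P$ stages, in a fixed order of users, with all moves satisfying (\ref{eq:move}).

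Cut the sequence of moves of level $h$ into windows of $(P-1)n$ moves. The movers in a window are distinct, since two moves of one user are separated by at least $(P-1)n$ others. By (\ref{eq:P}), they can choose their new targets so as to meet all quotas in the current banks of level $h+1$. At the end of each full window, pause level $h$ and, if $h<H$, let level $h+1$ perform a stage. Apply this rule recursively. Deeper levels never touch the seats of a paused level, so every move satisfies (\ref{eq:move}).

The number $t_h$ of stages of level $h$ obeys $t_0=2P$ and
\[
t_{h+1}=\Big\lfloor\frac{Pt_h}{P-1}\Big\rfloor\ge\Big(1+\frac1{2P}\Big)t_h .
\]
The path thus has $2^{\Omega(H)}$ moves, and there are $\Theta(H)$ users.

\textit{Part 2.} Scale the slopes of Part 1 to integers. This can be done so that they have a common multiple $A=2^{O(H)}$. Replace each user by $A$ copies, and each VM $v$ by $A/a_v$ VMs of slope one. Copy $z$ of a user on $v$ uses the $\lceil z/a_v\rceil$-th of them. Each of these VMs has load $a_vL_v$, so costs are preserved.

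Replace each move by the $A$ moves of the copies. During them, a mover's old seat has load at least $a_v(L_v-1)$, and its new seat has load at most $a_{v'}(L_{v'}+1)$. Its new targets cost no more than they do after the original move. So each move still gains a factor above $\theta$. There are $N=\Theta(AH)=2^{O(H)}$ users and $A2^{\Omega(H)}=N^{1+\Omega(1)}$ moves.

\textit{Part 3.} Now each level $h\ge1$ has $F-1$ teams. Each team has banks 0 and 1, which form one VNF type. Level 0 has $(F-1)n$ users with targets but no seats, and each has a single chain. Increase the quotas until $k=(F-1)n$. In each level, give the users positions $\tau(i)\in\B$ so that each $v$ occurs $k_v$ times.

For $b\in\{0,1\}$, a chain of user $i$ visits position $\tau(i)$ in bank $1-b$ of each team of the next level, and then a seat in bank $b$ of its own team. The following links enforce this form.
\begin{itemize}
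\item A private ingress router reaches position $\tau(i)$ in both banks of the first team of the next level.
\item Consecutive teams of a level are linked at equal banks and positions.
\item Bank $1-b$ of the last team of a level is linked to bank $b$ of each team of the previous level.
\item Each possible seat is linked to the user's private egress router.
\end{itemize}
The working chains of a user correspond one to one to its working egress links. At rest it has just one.

At the start of round $s=0,1,\dots$, all teams are seated by $\sigma_s$ in bank $b=s\bmod2$, and all targets are in bank $1-b$. Replace the users of level 0 by users whose targets are in bank $b$. The hypotheses of Lemma~\ref{lem:team} now hold for each team of level 1.

Take its users in the order of the lemma. For each, repair the egress link of its next seat. No other user has a choice, so the only $\theta$-NE has this user on its new chain. Then let its old egress link, now idle, fail. Once level 1 has moved, its targets meet the quotas in bank $b$ of level 2, and bank $1-b$ of that level is empty. Continue in this way down to level $H$.

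A round starts $(F-1)n=O(1)$ sessions and forces $N-O(1)$ migrations. After $N$ rounds, $T=O(N)$ and there have been $\Omega(N^2)=\Omega(NT)$ migrations.

Finally, let $\theta<F^d$. Use the same layout with one user per team, one VM of slope $\eta^h$ per bank, and all links permanently working. If the $F-1$ users of the previous level target bank $b$, a seat there costs $F^d$ times as much as the other seat. For small $\eta$, induction on the level shows that the $\theta$-NE is unique. Replacing the $F-1$ users of level 0 reverses the choice of every other user, which gives the same bound. \hfill\IEEEQED

\end{document}
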